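# How Large Must Anonymous Groups Be? Sharp Exponents for Versatile Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Versatile publishing, introduced by Jin, Zhang, Zhang and Das, lets a publisher impose several privacy rules with different left-hand sides (LHS). We study how large the anonymous groups must be when one bucketization enforces all the rules under $\ell$-diversity, with a common $\ell$.

Fix $\ell$ and the rules. Suppose that the maximal LHSs take at most $N_1\ge\dots\ge N_c\ge K$ values, and that at most $\kappa$ tuples agree on all attributes of any one rule. Put
$$\Phi=\max\Big\{N_1,\ K\prod_{i}(N_i/K)^{1-1/\ell}\Big\}.$$
We prove that groups of size $O(K)$ can be formed after suppressing $\kappa\Phi$ tuples, up to a factor $(N_1/K)^{\varepsilon}\,\mathrm{polylog}(3K)$ for any fixed $\varepsilon>0$. Conversely, groups of size at most $K$ can force $\Omega(\kappa\Phi)$ suppressions, provided that $c\ge2$, each maximal LHS has an attribute of its own, and no protected attribute occurs in an LHS.

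The upper bound is existential. It follows from an extremal theorem that determines, up to the same factor, how many edges force a small subhypergraph of minimum degree $\ell$. That theorem holds for every uniformity, every $\ell$, and parts of different sizes.

**Keywords:** privacy preservation, versatile publishing, $\ell$-diversity, hypergraph cores, entropy

## 1. INTRODUCTION

Bucketization [21] publishes a microdata table by dividing its tuples into anonymous groups. One published table gives the group of each individual. Another lists the remaining attributes group by group. Smaller groups retain more of the association between the two tables, so group size governs utility.

### 1.1 Motivation

Jin et al. [13] observed that real publishers must enforce several rules $\mathcal Q\nrightarrow S$, each protecting an attribute $S$ from an adversary who knows the attributes $\mathcal Q$. They recalled that protecting $m$ attributes from one another takes groups of at least $\ell^m$ tuples, and therefore turned to decomposing the table. The bound $\ell^m$ ignores the data. It does not say what group size can actually be achieved.

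Table 1 shows that the data matter. Take $\ell=2$ and the rules zipcode $\nrightarrow$ disease and hospital $\nrightarrow$ disease. Either rule alone can be met with groups of two. Under both, a group containing tuple 1 must contain tuple 2, hence tuple 3, and so on through the whole table.

**Table 1: Two rules that force a single group**

| ID | zipcode | hospital | disease |
|---|---|---|---|
| 1 | z1 | h1 | asthma |
| 2 | z1 | h2 | flu |
| 3 | z2 | h2 | gout |
| 4 | z2 | h3 | HIV |
| 5 | z3 | h3 | ulcer |
| 6 | z3 | h1 | anemia |

### 1.2 Versatile Bucketization: The Problem

We ask for the worst-case tradeoff between group size and suppression. Given the rules and a size $K$, how many tuples may have to be discarded before the rest fall into groups of about that size?

Regard each value of each maximal LHS as a vertex and each tuple as a hyperedge. In a valid group, every vertex that occurs must occur at least $\ell$ times. We therefore need small subhypergraphs of minimum degree $\ell$. The case of most interest has $\ell$ larger than the number $c\ge3$ of LHSs, and domains of different sizes. For example, the Texas experiments of [13] use $\ell=10$ with up to nine rules. We know of no earlier bound with the right exponent in this case.

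### 1.3 Challenges

One simple approach merges all LHSs into one. With groups of constant size, it may discard on the order of $\prod_iN_i$ tuples, which is polynomially more than necessary.

Another finds a small set of large average degree and deletes its low-degree vertices. This also loses in the exponent, because the average degree must exceed $\ell$ by a constant factor. Near the true threshold, the small valid groups of a random table are almost regular, so almost no degree can be wasted.

### 1.4 Outline of Technical Results

We build a random partial group and measure its entropy per unprotected value. To protect some values, we glue $\ell$ conditionally independent copies along them. This improves the ratio, unless the glued values determine their tuples, in which case the copies coincide there.

The main work is to handle that failure. If the determined regions carry little entropy, we delete them and repair the damage using only two copies. If they carry much entropy, they yield a much better partial group. In both cases the ratio can be improved, and a ratio above one gives a valid group.

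### 1.5 Summary of Contributions

- We bound the suppression needed for a given group size, for every rule set with a common $\ell$ (Theorem 2.1).
- We show that the exponents are optimal for separated rule sets (Theorem 2.2).
- We determine the exponents for small subhypergraphs of minimum degree $\ell$ in $c$-partite hypergraphs, for all $c,\ell\ge2$ and all part sizes (Theorem 2.3).

§2 states the results and reduces them to hypergraphs. §3 sets up the entropy argument, §4 treats the determined regions, and §5 completes the proof. Related work is in §6 and final remarks are in §7.

## 2. VERSATILE BUCKETIZATION

### 2.1 Notations

Fix an integer $\ell\ge2$ and put $\theta=1-1/\ell$. For integers $N_1\ge\dots\ge N_c\ge K\ge1$, let
$$\Phi=\max\Big\{N_1,\ K\prod_{i=1}^c(N_i/K)^{\theta}\Big\}.$$

Let $\mathcal R$ be a nonempty set of rules, and let $\mathcal Q_1,\dots,\mathcal Q_c$ be its inclusion-maximal LHSs. A table has *profile* $(N_1,\dots,N_c;\kappa)$ if $\mathcal Q_i$ takes at most $N_i$ values in it and, for each rule $\mathcal Q\nrightarrow S$, at most $\kappa$ tuples agree on $\mathcal Q\cup\{S\}$. The $N_i$ are upper bounds, so a domain smaller than $K$ is counted as $K$.

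### 2.2 Privacy Guarantee and Main Results

The adversary for a rule knows the victim's group and the victim's value of $\mathcal Q$.

**DEFINITION 1.** *(Valid Group)* A nonempty set of tuples is *valid* if, for every rule $\mathcal Q\nrightarrow S$ and every value of $\mathcal Q$ in the set, no value of $S$ accounts for more than a fraction $1/\ell$ of the tuples of the set with that value of $\mathcal Q$.

**THEOREM 2.1.** *For all $c\ge1$, $\ell\ge2$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every rule set with $c$ maximal LHSs and every integer $1\le K\le N_c$, each table of profile $(N_1,\dots,N_c;\kappa)$ can be partitioned into valid groups of size at most $CK$ after suppressing at most*
$$|\mathcal R|\,\kappa\,\Phi\,(N_1/K)^{\varepsilon}(\ln 3K)^C$$
*tuples.*

The bound does not depend on the number of tuples in the table.

Call $\mathcal R$ *separated* if $c\ge2$, each $\mathcal Q_i$ has an attribute in no other $\mathcal Q_j$, and no right-hand-side attribute occurs in an LHS. The rules of Table 1 are separated.

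**THEOREM 2.2.** *Let $\mathcal R$ be separated and let $c_0=\exp(-c-1)/3$. For every profile and every integer $1\le K\le N_c$, some table of that profile has at least $\kappa\lfloor c_0\Phi\rfloor$ tuples and no valid group of size at most $K$.*

Substituting $N_i=N$ and taking $K$ to be a power of $N$ gives the following.

**COROLLARY 2.2.1.** *Fix $\ell$, a separated rule set and a real $a>1$. Consider tables of profile $(N,\dots,N;\kappa)$ with at least $\kappa N^a$ tuples, where $N\to\infty$ and a vanishing fraction of the tuples may be suppressed. If $a>c\theta$, groups of bounded size suffice. If $a<c\theta$, the optimal worst-case group size is*
$$N^{\frac{c\theta-a}{c\theta-1}+o(1)}.$$

For example, with $c=3$, $\ell=10$ and $\kappa N^2$ tuples, the answer is $N^{7/17+o(1)}$.

### 2.3 From Groups to Cores

All hypergraphs below have $c$ parts, and each edge has one vertex in each part. Parallel edges are allowed and are distinct. A *core* is a nonempty set of edges that covers each vertex either not at all or at least $\ell$ times.

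**THEOREM 2.3.** *(Small Cores) Let $c\ge1$, $\ell\ge2$ and $\varepsilon>0$. There is a constant $C$ such that the following hold for all $N_1\ge\dots\ge N_c\ge K\ge1$.*

*(a) Every hypergraph with at most $N_i$ vertices in part $i$ and at least $\Phi(N_1/K)^\varepsilon(\ln3K)^C$ edges has a core with at most $CK$ edges.*

*(b) If $c\ge2$, some hypergraph with at most $N_i$ vertices in part $i$ has at least $\lfloor c_0\Phi\rfloor$ edges and no core with at most $K$ edges.*

PROOF OF (b). If $\Phi=N_1$, take $N_1$ edges with distinct vertices in part 1. Otherwise take $n=\lfloor c_0\Phi\rfloor$ independent uniformly random edges.

A core with $j\le K$ edges occupies at most $v=\lfloor j/\ell\rfloor$ vertices of each part. For $j$ given edges and part $i$, this has probability at most
$$\binom{N_i}{v}(v/N_i)^j\le \exp(j)\,(j/N_i)^{\theta j}.$$
Since $c\theta\ge1$, the expected number of cores with $j$ edges is at most
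$$\Big[\exp(c+1)\,\frac nj\prod_i(j/N_i)^\theta\Big]^j\le\Big[\tfrac13(j/K)^{c\theta-1}\Big]^j\le3^{-j}.$$
These bounds sum to less than one. □

PROOF OF THEOREM 2.1, ASSUMING (a). Let $n_0$ be the threshold in (a), and suppose that more than $|\mathcal R|\kappa n_0$ tuples remain. Greedily select at least $n_0$ of them, no two of which agree on $\mathcal Q\cup\{S\}$ for any rule. View each selected tuple $t$ as the edge $(t[\mathcal Q_1],\dots,t[\mathcal Q_c])$, and take a core of size at most $CK$.

Every LHS is contained in some $\mathcal Q_i$. Hence each of its values in the core occurs at least $\ell$ times, with distinct values of $S$. The core is thus a valid group. Remove it and repeat. □

PROOF OF THEOREM 2.2. Create $\kappa$ tuples for each edge of the hypergraph in (b). Store its vertex in part $i$ in an attribute belonging only to $\mathcal Q_i$. Make all other LHS attributes constant, and let every right-hand-side attribute hold the name of the edge. The edges represented in a valid group then form a core. □

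The obstruction here is the size of the groups. Repeatedly deleting vertices of degree below $\ell$ suppresses at most $\kappa(\ell-1)\sum_iN_i$ tuples of this table, and any remaining tuples form one valid group.

The rest of the paper proves Theorem 2.3(a).

## 3. ENTROPY OF PARTIAL GROUPS

### 3.1 A Minimal Counterexample

A *counterexample* is a sequence of triples $(G,K,\Lambda)$, where $G$ is a hypergraph with $n$ edges and $K$ is a positive integer, together with constants $\alpha$ and $\beta_1\ge\dots\ge\beta_c>0$, such that:

- **(C1)** $\Lambda\to\infty$ and $\ln\ln3K=o(\Lambda)$.
- **(C2)** $n=K\exp((\alpha+o(1))\Lambda)$, and part $i$ has at most $K\exp((\beta_i+o(1))\Lambda)$ vertices.
- **(C3)** $\alpha>\beta_1$ and $\alpha>\theta\sum_i\beta_i$.
- **(C4)** The least size of a core, divided by $K$, tends to infinity. The size is infinite if there is no core.

Suppose Theorem 2.3(a) fails for $C=1,2,\dots$, where we may assume $\varepsilon\le1$. Put $\Lambda=\ln(N_1/K)+C\ln\ln3K$, and pass to a subsequence on which each $\ln(N_i/K)/\Lambda$ has a limit $b_i$. After deleting surplus edges, we obtain a counterexample with
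$$\alpha=\max\Big\{b_1,\ \theta\sum_i b_i\Big\}+\varepsilon,\qquad \beta_i=b_i+\frac{\varepsilon}{2c}.$$

It therefore suffices to show that no counterexample exists. Fix one with $c$ minimal. Then $c\ge2$, since for $c=1$ some vertex eventually has $\ell$ edges. Rescale $\Lambda$ so that $\beta_1=1$.

Define positive constants $\sigma,d,\lambda_1$ by
$$\alpha=\theta\beta_1+(\theta+\sigma)\sum_{j\ge2}\beta_j,\qquad d=1-\frac2\ell+\sigma,\qquad \lambda_1=\theta+\sigma+\frac d\ell.\tag{1}$$
For a nonempty set $I$ of parts, put $t_I=\alpha-\sum_{i\in I}\beta_i$. Fix $\delta>0$ smaller than $d\beta_c$ and than every positive $t_I$. In particular, $\delta<\alpha$.

**LEMMA 1.** *We may assume that, for each $I$, at most $\exp((\max\{t_I,\delta\}+o(1))\Lambda)$ edges agree on the parts in $I$.*

PROOF. Split the vertices of part $i$ into vertices of degree at most $\lceil\exp(t_{\{i\}}\Lambda)\rceil$. This preserves (C2), and a core after splitting is also a core before it.

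For $|I|\ge2$, call a tuple of vertices from the parts in $I$ *heavy* if it lies in at least $\exp(\max\{t_I,\delta\}\Lambda)$ edges. Suppose that, infinitely often, at least $2^{-c-1}n$ edges contain a heavy tuple. Keep only these edges, and replace the parts in $I$ by one part consisting of the heavy tuples. Its exponent is $\min\{\sum_{i\in I}\beta_i,\ \alpha-\delta\}$, so (C3) still holds. Every core of the new hypergraph is a core of $G$. This contradicts the minimality of $c$.

We can thus delete all edges that contain a heavy tuple and keep at least $n/2$ edges. □

### 3.2 Normalized Entropy

From now on, a random object means a sequence of finitely supported random objects, one for each $G$. Limits are taken along a fixed nonprincipal ultrafilter. Constants in $O(\cdot)$ may depend on the object, but not on the term of the sequence.

For a random set $X$ that always has $O(K)$ elements, define
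$$\|X\|=\lim\frac{\mathbb E|X|}{K},\qquad \eta(X\mid Y)=\lim\frac{H(X\mid Y)}{K\Lambda},$$
where $H$ is Shannon entropy in nats. We use $\eta$ for other random variables too. It inherits the chain rule and the usual entropy inequalities.

A random set $M$ of at most $K$ edges is *spread* if $\Pr[Z\subseteq M]\le(K/n)^{|Z|}$ for every fixed $Z$. Random subsets of spread sets are spread. Taking *copies over* $V$ means taking copies of all variables under discussion that share $V$ and are conditionally independent given $V$.

We use three facts.

**(F1)** If $Y$ determines a set $\mathcal G\supseteq X$ with $\mathbb E|\mathcal G|\le K\exp((u+o(1))\Lambda)$, where $u\ge0$, then $\eta(X\mid Y)\le u\|X\|$.

To see this, put $p=\min\{1,K/\mathbb E|\mathcal G|\}$. Compare with the law that gives each $x\subseteq\mathcal G$ probability $p^{|x|}(1+p)^{-|\mathcal G|}$. Gibbs' inequality gives $H(X\mid Y)\le\mathbb E|X|\ln(1/p)+K$.

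In particular, a set $X$ of vertices in part $i$ has $\eta(X)\le\beta_i\|X\|$. A subset of $O(K)$ known objects has $\eta=0$.

**(F2)** If $X$ is spread, then $\eta(X)\ge\alpha\|X\|$, because $\Pr[X=x]\le(K/n)^{|x|}$.

**(F3)** If $X^1,\dots,X^m$ are copies over $V$, and $V$ determines $P$, then the chain rule gives
$$\eta(X^1,\dots,X^m\mid P)\ge\eta(X\mid P)+(m-1)\eta(X\mid V).$$

A random set $X$ of edges is *fresh given* $V$ if $\|X\cap Z\|=0$ for every set $Z$ of $O(K)$ edges that is a function of $V$. By averaging, the same holds when $Z$ is conditionally independent of $X$ given $V$. Thus a fresh set in one copy over $V$ overlaps the other copies negligibly.

**LEMMA 2.** *Let $M$ be spread, and let $V$ be the set of its vertices in the parts in $I$. Every $X\subseteq M$ satisfies $\eta(X\mid V)\le\max\{t_I,\delta\}\|X\|$. If $t_I>0$, then $\eta(M\mid V)=t_I\|M\|$ and $M$ is fresh given $V$.*

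The proof is in Appendix A.1.

### 3.3 Patterns and Systems

**DEFINITION 2.** *(Pattern)* A *pattern* is a list of matchings of $G$, called *batches*, with the following additional data. An edge of the pattern is a pair consisting of a batch and an edge in it. At each vertex of $G$, the pattern edges through that vertex are partitioned into *nodes*. Each node is declared *open*, *pinned* or *full*. Open and pinned nodes have exactly one member.

A pattern is *proper* if every full node has between $\ell$ and $2\ell-1$ members, and these are distinct as edges of $G$.

We regard a pattern as a hypergraph on its nodes. Components, distances and cycles refer to this hypergraph, and lengths count edges. A cycle is a cyclic alternating sequence of at least two distinct nodes and as many distinct edges, each edge containing the nodes next to it.

We name a node by its vertex, the batches of its members, and its kind. The *record* of a pattern edge lists its batch, its edge of $G$ and its $c$ nodes. A pattern is identified with its set of records. With $O(1)$ batches, there are $O(1)$ possible records per edge of $G$ and $O(1)$ possible nodes per vertex. By (F1), a pattern then has the same normalized entropy as its underlying set of edges.

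To *pin* a node means to replace it by pinned nodes, one for each member.

**DEFINITION 3.** *(System)* A *system* is a pair $(F,P)$. Here $F$ is a random proper pattern with $O(1)$ batches, each of them spread, and $P$ is a random variable such that the set $w$ of pinned nodes satisfies $\eta(w\mid P)=0$. If $O_i$ is the set of open nodes in part $i$, the *parameters* of the system are
$$h=\eta(F\mid P),\qquad k=\sum_i\beta_i\|O_i\|,\qquad e=\|F\|.$$

Open nodes are values that still need protection. Pinned nodes need it too, but their entropy has already been paid for by conditioning on $P$.

**Cleaning.** Our constructions produce patterns whose full nodes have at least $\ell$ members but may be too large or may repeat an edge of $G$. Suppose that the set of nodes with a repetition has $\|\cdot\|=0$. Pin those nodes, and split each remaining large node into nodes with $\ell$ to $2\ell-1$ members. By (F1), the result is a system with the same $h,k,e$. Splitting nodes never decreases the length of a shortest cycle.

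The next lemma separates the part of a pattern that is nearly determined from the part that is fresh.

**LEMMA 3.** *(Kernel) Let $(F,P)$ be a system and $W$ a random variable. There are a function $J$ of $(F,W)$ with $\eta(J\mid W)=0$, and a set $A\subseteq F$ determined by $(W,J)$, with the following property. If $V$ takes at most $\exp(O(K))$ values for each value of $(W,J)$, then the edges underlying $F\setminus A$ are fresh given $V$.*

**LEMMA 4.** *Every system satisfies $h\le k$.*

These lemmas are proved in Appendices A.2 and A.3. Lemma 4 is where we use the absence of small cores.

**LEMMA 5.** *There is a system with no cycles, no open nodes in part 1, and $h\ge(\theta+\sigma)k>0$. Consequently $\sigma\le1/\ell$.*

PROOF. Choose a uniformly random set of $K$ edges, and discard those that meet another chosen edge. By Lemma 1, the expected number discarded is $o(K)$. This leaves a spread matching $M$ with $\|M\|=1$.

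Let $V$ be its set of vertices in part 1, and take $\ell$ copies over $V$. Form one full node at each vertex of $V$, and leave all other nodes open. Lemma 2 permits cleaning. With $P$ constant, (F2), (F3) and Lemma 2 give
$$h\ge\alpha+(\ell-1)(\alpha-\beta_1)=\ell(\theta+\sigma)\sum_{j\ge2}\beta_j=(\theta+\sigma)k.$$
Lemma 4 now gives $\theta+\sigma\le1$. □

## 4. BLOCKS

In §5 we delete small regions around open nodes. Here we show that, if such regions carry much entropy, they yield a system with ratio $h/k$ at least $\lambda_1$.

**DEFINITION 4.** *(Block Family)* A *block family in part $i$* is a system $(B,w)$, where $w$ is the set of pinned nodes of $B$, in which every component has exactly one open node and that node lies in part $i$. If its parameters are $h_B,k_B,e_B$, its *excess* is $h_B-dk_B$.

**LEMMA 6.** *Suppose a block family in part $i\ge2$ has excess $x>0$. Then there is a system, all of whose open nodes lie in part $i$, with*
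$$k\le\ell k_B,\qquad e\le\ell e_B,\qquad h\ge\lambda_1k+(\ell-1)x.$$

PROOF. Let $t=\alpha-\sum_{j\ne i}\beta_j$. From (1), $\sigma\le1/\ell$ and $\beta_1\ge\beta_i$, we obtain
$$t=(\theta+\sigma)\beta_i-\frac{\beta_1}{\ell}-\Big(\frac1\ell-\sigma\Big)\sum_{j\ne1,i}\beta_j\le d\beta_i,\tag{2}$$
$$\alpha+t\ge2(\theta+\sigma)\beta_i+(2\theta-1)\beta_1\ge\Big(3-\frac4\ell+2\sigma\Big)\beta_i.\tag{3}$$

*Sorting the components.* Apply Lemma 3 to $B$ with $W=w$. Delete $A$, and pin what remains of every node that met $A$. Each component now has at most one open node. We call the edge of that node the *open edge*.

Assign each component one of the following $O(1)$ types.

1. It has no open node.
2. It is a single open edge whose other nodes are pinned. The type also records the batch of this edge.
3. Its open edge has a full node. Choose a *second edge* in such a node. The type also records the batches of the open edge and the second edge.

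Let $B_\nu$ be the union of the components of type $\nu$, and let $w_\nu$ be its set of pinned nodes. Write $h_\nu,k_\nu,e_\nu$ for the parameters of $(B_\nu,w_\nu)$, and put $x_\nu=h_\nu-dk_\nu$.

The vertices of $w_\nu$ belong to $w$ or to edges of $A$. Hence $w_\nu$ takes $\exp(O(K))$ values given $(w,J)$, and $B_\nu$ is fresh given $w_\nu$. Moreover,
$$h_B=\eta(B\mid w,J)\le\sum_\nu\eta(B_\nu\mid w,J)\le\sum_\nu h_\nu .$$
Since $\sum_\nu k_\nu\le k_B$, we have $\sum_\nu x_\nu\ge x$.

The first kind of type has $x_\nu\le0$ by Lemma 4. The second has $x_\nu\le0$ by Lemma 2, (2) and $\delta<d\beta_i$. So every type with $x_\nu>0$ is of the third kind.

*Gluing one type.* Fix such a type. Let $M$ be its set of open edges, which is a spread matching. Put $b=\|M\|$ and $B^\circ=B_\nu\setminus M$. The second edges are distinct and lie in one batch, so (F2) gives $\eta(B^\circ)\ge\alpha b$.

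Take $\ell$ copies of $B_\nu$ over $w_\nu$, and merge the $\ell$ copies of each pinned node into a full node. Let $P$ be constant. We claim that this leads to a system with $k=\ell k_\nu$, $e=\ell e_\nu$ and
$$h\ge(\alpha+t)b+(\ell-1)h_\nu.\tag{4}$$
If $t\le0$, this follows from (F3), and freshness permits cleaning.

Suppose $t>0$, and let $V$ be the set of vertices of $M$ outside part $i$. In each copy, redraw $M$ from its conditional law given that copy's $V$, independently of everything else. Place the new matching in a batch of its own. It covers $V$, so its edges can replace the old ones in the nodes at $V$. Its nodes in part $i$ are declared open. The new matching is spread, and by Lemma 2 it is fresh given $V$. Cleaning is therefore still permitted.

Every vertex of $V$ belongs to $w_\nu$ or to an edge of $B^\circ$. Thus $\eta(M\mid B^\circ,w_\nu)\le\eta(M\mid V)=tb$, and so $\eta(B^\circ\mid w_\nu)\ge h_\nu-tb$. Each redrawn matching contributes a further $tb$. By (F3),
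$$h\ge\alpha b+(\ell-1)(h_\nu-tb)+\ell tb,$$
which is (4).

*Adding up.* The definitions in (1) give the identity
$$3-\frac4\ell+2\sigma+(\ell-1)d=\ell\lambda_1.$$
Since $k_\nu=\beta_ib$, inequalities (3) and (4) yield $h\ge\lambda_1\ell k_\nu+(\ell-1)x_\nu$. Take the disjoint union of independent versions of these systems, over all types with $x_\nu>0$. Their parameters add, which proves the lemma. □

## 5. CLOSING THE OPEN NODES

### 5.1 An Extremal Ratio

We choose a class $\mathcal C$ of systems, an edge penalty $\mu>0$ and a number $m$ of copies. In both cases below, $L=\lceil64/(\mu\sigma)\rceil$.

**Case A: no block family in a part $i\ge2$ has positive excess.** Choose $\mu$ so that the system of Lemma 5 has $h\ge(\theta+3\sigma/4)(k+\mu e)$. Let $\mathcal C$ consist of the systems with no open nodes in part 1 and no cycles of length at most $2L$. Put $m=2$.

**Case B: some block family in a part $i_0\ge2$ has positive excess.** Lemma 6 gives a system with $h\ge\lambda_1k$ and $h>0$. It has $k>0$ by Lemma 4. Choose $\mu$ so that it has $h\ge(\lambda_1-\sigma/4)(k+\mu e)$. Let $\mathcal C$ consist of the systems whose open nodes all lie in part $i_0$. Put $m=\ell$.

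Let $\lambda$ be the least number such that
$$h\le\lambda(k+\mu e)\quad\text{for every system in }\mathcal C.\tag{5}$$
Then $\theta+3\sigma/4\le\lambda\le1$. In Case B we also have $\lambda\ge\lambda_1-\sigma/4$.

**LEMMA 7.** *Every block family in a part where $\mathcal C$ allows open nodes satisfies*
$$\lambda(k_B+\mu e_B)-\Big(1-\frac1m\Big)k_B-\frac{h_B}{m}\ge\frac\sigma4k_B.$$

PROOF. In Case A we have $h_B\le dk_B$ and $(1+d)/2=\theta+\sigma/2$. The claim follows from $\lambda\ge\theta+3\sigma/4$.

In Case B, let $x$ be the excess. The two subtracted terms sum to $(\lambda_1-\sigma)k_B+x/\ell$, so the claim is immediate if $x\le0$.

If $x>0$, apply (5) to the system of Lemma 6. For some $0\le k'\le\ell k_B$, we get
$$\lambda_1k'+(\ell-1)x\le\lambda(k'+\mu\ell e_B).$$
Hence $\lambda(k_B+\mu e_B)\ge\min\{\lambda,\lambda_1\}k_B+\theta x$. This suffices, since $\theta\ge1/\ell$. □

### 5.2 Improving Every System

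**LEMMA 8.** *There is a constant $C'>0$ such that every system in $\mathcal C$ satisfies $h\le C'\gamma$, where $\gamma=\lambda(k+\mu e)-h$.*

PROOF. Let $(F,P)\in\mathcal C$. By Lemma 4 we may assume $k>0$.

*Choosing open nodes.* Put $\Omega=(2\ell c)^{4L}$ and $\Gamma=16c\Omega/\sigma$. Choose the part $i$ that maximizes $\Gamma^i\|O_i\|$. As a function of $F$, choose a maximal set $R\subseteq O_i$ whose nodes are pairwise at distance more than $4L$.

At most $\Omega$ nodes lie within distance $4L$ of a given node, so $\|R\|\ge\|O_i\|/\Omega$. Put $r=\beta_i\|R\|$ and $q=\beta_i\sum_{j>i}\|O_j\|$. Then
$$\eta(R)\le r,\qquad q\le\frac{\sigma r}{16},\qquad k\le\frac{c\,\Gamma^c\Omega}{\beta_c}\,r.\tag{6}$$

Apply Lemma 3 with $W=(P,R)$ to obtain $J$ and $A$. If the edge of $s\in R$ lies in $A$, let $A_s$ be its component in $A$. Call a node of $A_s$ *inner* if it is full and all its members lie in $A_s$. Let $U_s$ be the set of edges reachable from the edge of $s$ through inner nodes, including that edge itself.

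Partition $R$ into four sets:

- $R_0$: the edge of $s$ is not in $A$.
- $R_1$: $|A_s|\le L$, and $s$ is the only open node of $U_s$.
- $R_2$: $|A_s|\le L$, and $U_s$ has another open node.
- $R_3$: $|A_s|>L$.

All these objects are determined by $(P,R,J)$. Put $r_j=\beta_i\|R_j\|$. We bound these four numbers by constructing three systems in $\mathcal C$.

**Step 1: few components are large.** Delete $A$, pin what remains of the nodes that met it, and replace $P$ by $(P,R,J)$. The resulting system lies in $\mathcal C$ and has $h'\ge h-r$, $k'\le k$ and $e'=e-\|A\|$. By (5), $\lambda\mu\|A\|\le r+\gamma$.

Each $s\in R_3$ has at least $L$ edges of $A$ within distance $L$, and these sets are disjoint for distinct $s$. Since $\lambda\ge1/2$ and $\beta_i\le1$,
$$r_3\le\frac{\|A\|}{L}\le\frac{\sigma(r+\gamma)}{32}.\tag{7}$$

**Step 2: closing nodes with fresh edges.** Take $\ell$ copies over $(P,R_0)$, and merge the copies of each node of $R_0$ into a full node. The edges at $R_0$ are fresh given $(P,R_0)$ by Lemma 3, so we may clean.

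A cycle that is not contained in one copy contains a path, within one copy, between two distinct nodes of $R$. Its length therefore exceeds $4L$. The new system, with the same $P$, thus lies in $\mathcal C$.

Its parameters satisfy $h'\ge\ell(h-\theta r_0)$, $k'=\ell(k-r_0)$ and $e'=\ell e$. By (5), $(\lambda-\theta)r_0\le\gamma$, so
$$r_0\le\frac{4\gamma}{3\sigma}.\tag{8}$$

**Step 3: deleting determined regions.** Take copies $F^1,\dots,F^m$ over $(P,R,J)$. For each $s\in R_1\cup R_2$, identify the copies of every edge and node of $A_s$, and then delete $U_s$. Shared edges keep their batch in the first copy. Call the result $F^*$. The components $A_s$ used here are pairwise at distance more than $2L$.

*Degrees.* An inner node loses either all its members or none. Any other full node $u$ of $A_s$ has a member outside $A_s$ in every copy.

In Case B there are $\ell$ copies, so $u$ keeps at least $\ell$ members. In Case A, $u$ gains at least one member from the second copy. It loses at most one: two edges of $U_s$ at $u$ are also joined through inner nodes, which would give a cycle of length at most $L$. So $u$ again keeps at least $\ell$ members.

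A member of $u$ outside $A_s$ is also outside $A$. Such edges are fresh given $(P,R,J)$, so we may clean.

*Cycles in Case A.* Consider a cycle that uses unshared edges of both copies. For each copy, it contains a path of unshared edges of that copy whose ends are distinct shared nodes and whose other nodes are unshared.

If the ends lie in different components $A_s$, this path is longer than $2L$. If they lie in the same one, a path of at most $L$ edges in $A_s$ completes it to a cycle of that copy, so it is longer than $L$. The whole cycle is therefore longer than $2L$. Every other cycle lies in one copy. Hence $(F^*,P)$, after cleaning, lies in $\mathcal C$.

*Entropy.* Let $B$ be the union of the $U_s$ for $s\in R_1$, with every node pinned that is neither inner nor open. Let $w$ be its set of pinned nodes. Then $(B,w)$ is a block family in part $i$, with $k_B=r_1$.

Each vertex of $w$ belongs to a pinned node of $F^1$ or to an edge of $F^*$. Hence $\eta(w\mid F^*,P)=0$, and so $\eta(B\mid F^*,P)\le h_B$.

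The pattern $B$ determines $R_1$. Specifying $R\setminus R_1$ costs at most $r-r_1$, and specifying $J$ then costs nothing. At that point $A$ is known, and every edge of every copy lies in $A$ or in $F^*$. Therefore
$$\eta(F^1,\dots,F^m\mid F^*,P)\le h_B+r-r_1.$$
By (F3), $\eta(F^1,\dots,F^m\mid P)\ge mh-(m-1)r$. It follows that
$$\frac{h^*}{m}\ge h-\Big(1-\frac1m\Big)r_1-\frac{h_B}{m}-(r_0+r_2+r_3).$$

*Open nodes and edges.* Each copy loses all open nodes of the deleted regions. For $s\in R_2$ these include a second open node, whose weight in $k$ is at least $\beta_i$ unless it lies in a part $j>i$. Thus
$$\frac{k^*}{m}\le k-r_1-2r_2+q,\qquad \frac{e^*}{m}\le e-e_B.$$

Apply (5) to $(F^*,P)$ and use Lemma 7. Since $2\lambda-1\ge\sigma/4$ and $\lambda\le1$,
$$\gamma\ \ge\ \frac\sigma4r_1+(2\lambda-1)r_2-q-r_0-r_3\ \ge\ \frac\sigma4r-q-2(r_0+r_3).$$

**Conclusion.** Substituting (6), (7) and (8) gives
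$$\frac{\sigma r}{8}\le\Big(1+\frac\sigma{16}+\frac{8}{3\sigma}\Big)\gamma\le\frac{4\gamma}{\sigma}.$$
By Lemma 4 and (6),
$$h\le k\le\frac{32\,c\,\Gamma^c\Omega}{\beta_c\sigma^2}\,\gamma.$$
This constant does not depend on the system. □

PROOF OF THEOREM 2.3(a). By Lemma 8, every system in $\mathcal C$ satisfies $(1+1/C')h\le\lambda(k+\mu e)$. So (5) still holds with $\lambda/(1+1/C')$ in place of $\lambda>0$. This contradicts the minimality of $\lambda$. Hence no counterexample exists. □

## 6. RELATED WORK

Machanavajjhala et al. [16] defined $\ell$-diversity and discussed several sensitive attributes. Xiao and Tao [21] introduced anatomy, which forms groups of size about $\ell$ for one sensitive attribute. Xiao, Yi and Tao [22] studied the hardness and approximation of $\ell$-diverse generalization, and Pei et al. [17] studied several quasi-identifiers. The rule framework is due to Jin et al. [13]. Their decompositions avoid large groups by separating attributes, and our lower bound does not apply to that approach.

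For graphs, the question behind Theorem 2.3 goes back to Erdős, Faudree, Rousseau and Schelp [4]. The bounded-size case was settled for even $\ell$ by Jiang and Newman [12] and Janzer [9], and for $\ell=3$ by Janzer [10]. Hunter, Janzer, Janzer and Sudakov [8] settled it for all $\ell$. They also solved the problem for all sizes, up to polylogarithmic factors, when $\ell$ is even.

For hypergraphs with $\ell=2$ and equal parts, small cores follow from the Moore bound for even covers [2, 6, 7, 18]; see also [19]. These bounds, and the even case of [8], have smaller error factors than ours. The weaker requirement of average degree was posed by Feige and Wagner [5], resolved for graphs by Janzer, Sudakov and Tomon [11], and studied for hypergraphs by Kuang and Wang [14].

Several of our tools are borrowed. Gluing conditionally independent copies is standard in entropy proofs of Sidorenko-type inequalities [20]. Lemma 3 uses the maximal-link argument from work on sunflowers and spread approximations [1, 15]. Lemma 4 uses the sunflower theorem [1, 3]. The case distinction in §5 resembles Janzer's distinction between few and many four-cycles [10].

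## 7. CONCLUSION

We determined the exponents of the worst-case tradeoff between group size and suppression for separated rule sets with a common $\ell$. The upper bound holds for every rule set with a common $\ell$.

The proof gives no explicit value of $C$. Exhaustive search finds the groups in polynomial time for fixed $K$, but we give no efficient algorithm for growing $K$. Validity is the usual frequency condition and does not model an adversary who reasons about the grouping algorithm. We leave open the case of a different $\ell$ for each rule, and the exact exponents for rule sets that are not separated.

## 8. REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[2] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. The hypergraph Moore bound. arXiv:2607.14068, 2026.

[3] T. Bell, S. Chueluecha, and L. Warnke. Note on sunflowers. *Discrete Mathematics*, 344, 2021.

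[4] P. Erdős, R. J. Faudree, C. C. Rousseau, and R. H. Schelp. Edge conditions for the existence of minimal degree subgraphs. In *Graph Theory, Combinatorics, and Applications*, Vol. 1, pages 419–434, 1991.

[5] U. Feige and T. Wagner. Generalized girth problems in graphs and hypergraphs. Manuscript.

[6] V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In *STOC*, 2022.

[7] J.-T. Hsieh, P. K. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *SODA*, 2023.

[8] Z. Hunter, B. Janzer, O. Janzer, and B. Sudakov. Small subgraphs of large minimum degree. arXiv:2610.26763, 2026.

[9] O. Janzer. Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles. arXiv:2006.01062, 2020.

[10] O. Janzer. Disproof of a conjecture of Erdős and Simonovits on the Turán number of graphs with minimum degree 3. arXiv:2109.06110, 2021.

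[11] O. Janzer, B. Sudakov, and I. Tomon. Small subgraphs with large average degree. arXiv:2207.02170, 2022.

[12] T. Jiang and A. Newman. Small dense subgraphs of a graph. *SIAM Journal on Discrete Mathematics*, 31, 2017.

[13] X. Jin, M. Zhang, N. Zhang, and G. Das. Versatile publishing for privacy preservation. In *KDD*, 2010.

[14] P. Kuang and Y. Wang. A phase transition for small dense subhypergraphs. arXiv:2609.23720, 2026.

[15] A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 2024.

[16] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. $\ell$-diversity: Privacy beyond $k$-anonymity. In *ICDE*, 2006.

[17] J. Pei, Y. Tao, J. Li, and X. Xiao. Privacy preserving publishing on multiple quasi-identifiers. In *ICDE*, 2009.

[18] A. Schmidhuber and M. B. Hastings. A spectral proof of the hypergraph Moore bound. arXiv:2607.26028, 2026.

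[19] D. Solymosi and J. Solymosi. Small cores in 3-uniform hypergraphs. arXiv:1504.01829, 2015.

[20] B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.

[21] X. Xiao and Y. Tao. Anatomy: Simple and effective privacy preservation. In *VLDB*, 2006.

[22] X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for $\ell$-diversity. In *EDBT*, 2010.

## APPENDIX

## A. PROOFS

### A.1 Proof of Lemma 2

Let $\mathcal G$ be the set of edges of $G$ whose vertices in the parts in $I$ all belong to $V$. It is determined by $V$ and contains $M$.

For $f\in\mathcal G$ there is a partition $\pi$ of $I$, and distinct edges of $M$, one for each $I'\in\pi$, that agree with $f$ on $I'$. Lemma 1 and spreadness give
$$\mathbb E|\mathcal G|\le n\sum_\pi\prod_{I'\in\pi}\exp\Big(\Big(\max\Big\{-\sum_{j\in I'}\beta_j,\ \delta-\alpha\Big\}+o(1)\Big)\Lambda\Big).$$
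Both entries of each maximum are negative. If the first entry is attained for every $I'\in\pi$, then $\pi$ contributes $K\exp((t_I+o(1))\Lambda)$. Otherwise it contributes at most $K\exp((\delta+o(1))\Lambda)$. The first claim follows from (F1).

Suppose $t_I>0$, so that $t_I>\delta$. By (F1) and (F2),
$$\eta(M\mid V)\ge\eta(M)-\eta(V)\ge t_I\|M\|,$$
and equality follows from the first claim. If $Z$ is a function of $V$ with $O(K)$ edges, then
$$t_I\|M\|\le\eta(M\cap Z\mid V)+\eta(M\setminus Z\mid V)\le t_I\|M\setminus Z\|.$$
Hence $\|M\cap Z\|=0$. □

### A.2 Proof of Lemma 3

Put $\tau=1/\Lambda$, and condition on a value of $W$. We remove the possible outcomes of $F$ in rounds. In each round, choose an inclusion-maximal set $A$ of records with
$$\Pr[A\subseteq F\mid F\text{ has not been removed}]\ge\tau^{|A|}.$$
Such a set exists, because the empty set qualifies. Remove all remaining outcomes that contain $A$. Let $J$ be the round in which $F$ is removed, and let $A$ be the set chosen in that round.

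Each round removes at least a fraction $\tau^{O(K)}$ of the remaining probability. Thus $\mathbb E[J\mid W]\le\tau^{-O(K)}$. A positive integer variable has entropy at most one plus the logarithm of its mean. So $H(J\mid W)=O(K\ln\Lambda)$, and $\eta(J\mid W)=0$.

By maximality, every fixed set $Y$ of records disjoint from $A$ satisfies
$$\Pr[Y\subseteq F\mid W,J]\le\tau^{|Y|}.$$

Now let $Z$ be a set of $O(K)$ edges that is a function of $V$. Given $(W,J)$, it takes $\exp(O(K))$ values, and $O(K)$ records lie over each value. For fixed $\xi>0$, a union bound shows that $F\setminus A$ has at least $\xi K$ records over $Z$ with probability at most
$$\exp(O(K))\,\tau^{\xi K}=o(1).$$
Since $\xi$ is arbitrary, freshness follows. □

### A.3 Proof of Lemma 4

We use the following form of the sunflower theorem [1, 3]. There is an absolute constant $C_1$ such that, for $p\ge2$ and $z\ge1$, every family of at least $(C_1p\ln2z)^z$ distinct sets of size $z$ contains $p$ sets whose pairwise intersections are all equal. The parts of these sets outside the common intersection are called *petals*.

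Suppose $h>k$. Let $W$ consist of $P$ and the sets of open and pinned nodes. By (F1), $\eta(F\mid W)\ge h-k>0$. So, for some $\xi>0$ and infinitely many terms of the sequence, one value of $W$ is compatible with at least $\exp(\xi K\Lambda)$ patterns. A fraction $1/O(K)$ of these have the same number of records.

Let $p=O(1)$ be $\ell$ times a bound on the number of possible records per edge of $G$. By (C1), the sunflower threshold for $z=O(K)$ is $\exp(o(K\Lambda))$. We thus find patterns $F_1,\dots,F_p$ that form a sunflower and have the same open and pinned nodes.

Let $X$ be the set of edges of $G$ underlying their petals. It is nonempty and has $O(K)$ edges. Take a vertex $v$ covered by $X$. Some node $u$ at $v$ has a member in a petal, say that of $F_1$. There are two cases.

- If $u$ is full and all its members lie in this petal, then $v$ lies in at least $\ell$ distinct edges of $X$.
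- Otherwise $u$ is open, is pinned, or occurs in a record of the common intersection. Then $u$ is a node of every $F_j$, with the same number of members and the same members in the intersection. Every petal therefore has a record at $u$. These $p$ records are distinct, so they lie over at least $\ell$ distinct edges of $X$.

Thus $X$ is a core with $O(K)$ edges for infinitely many terms, which contradicts (C4). □
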